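# The Cost of Reparameterizing Exponentiated Gradient as Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, the normalized exponentiated gradient update (EG) on two weights is gradient descent on one unconstrained parameter. Amid and Warmuth asked whether EG on $d\ge3$ weights has such a reparameterization. We show that no finite number of parameters suffices for an exact one, and we determine how close gradient descent can come. Parameterize the simplex by any $C^2$ map on a ball of radius $R$ in $\mathbb R^k$, with $k\ge d$. For some start and some fixed linear loss, the total loss of gradient descent is then $\Omega((dR/k)^2)$ times that of EG. A deep product of rotations attains this bound. In particular, no smooth parameterization by all of $\mathbb R^k$ has the regret bound of EG from almost every start, even up to a constant factor. The lower bound is topological. A separate local argument shows that matching the EG update to relative accuracy $\varepsilon\to0$ takes $\Omega(d\log(1/\varepsilon)/\log\log(1/\varepsilon))$ parameters, however small the ball.

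## 1 Introduction

Continuous-time mirror descent with a strictly convex function $F$ moves a weight vector $w$ against the gradient of a loss $L$, preconditioned by the inverse Hessian of $F$. Continuous-time gradient descent (GD) on parameters $u$, with $w=q(u)$, also preconditions this gradient:

$$
\begin{aligned}
\dot w&=-H_F^{-1}(w)\,\nabla L(w), &&\text{(mirror descent)}\\
\dot w&=-J_q(u)J_q(u)^\top\nabla L(w). &&\text{(reparameterized GD)}
\end{aligned}
$$

The reparameterization theorem of Amid and Warmuth (2020a) says that the two updates agree, from every start, if

$$
J_q(u)J_q(u)^\top=H_F^{-1}(q(u))\qquad\text{for all }u. \tag{1}
$$

They solve (1) on the whole parameter space for the unnormalized exponentiated gradient update and for the Burg update. For the normalized update EG (Kivinen and Warmuth, 1997), they solve it when there are two weights. For $d\ge3$ weights they use a projection step, and they pose a reparameterization by plain GD as an open problem.

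The words "for all $u$" matter. It is easy to reproduce EG from specially chosen starts (Example 2). We ask how large a ball of starts one reparameterization can serve, exactly or approximately.

**Contributions.** Let $d\ge3$, and let $k$ be the number of parameters.

- Suppose that, from every start in a ball of radius $R$, GD incurs at most $\kappa$ times the total loss of EG on constant $0/1$ losses. We prove that $k=\Omega(dR/\sqrt\kappa)$ once $R\geq60\sqrt\kappa$ (Theorem 1). We assume that $q$ is $C^2$, but we do not bound its derivatives or require it to induce a mirror descent. As a consequence, discrete reparameterized GD cannot inherit the regret bound of EG from almost every start (Corollary 1).
- We construct a network of rotations that satisfies (1) within a factor $1\pm\varepsilon$ on a ball whose radius is linear in the depth (Theorem 2). It shows that the lower bound is tight in $d$, $R$ and $\kappa$ simultaneously (Corollary 2).
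- We show that, for EG, condition (1) has no $C^1$ solution on any open set in any finite dimension. This answers the open problem in the negative. We also bound from below the rate at which $k$ must grow as $\varepsilon\to0$ (Theorem 3).

**Previous work.** Taking square roots turns continuous EG into gradient descent on a sphere (Akin, 1979). Li, McKenzie and Yin (2021) use this for optimization on the simplex. Li, Wang, Lee and Arora (2022) realize every mirror flow as a gradient flow on a submanifold given by Nash's embedding theorem. These constructions require the start to lie on a prescribed submanifold, so they do not decide (1) on an open set. Regret bounds for discrete reparameterized updates are proved by Amid and Warmuth (2020b), Ghai, Lu and Hazan (2022), and Barakat et al. (2026). The last paper also gives a reparameterization on which GD has linear regret. We know of no earlier lower bound that covers all smooth parameterizations of the simplex.

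Several of our tools come from elsewhere. Rebjock and Boumal (2024) show that the minimizers of a $C^2$ function with quadratic growth form a manifold, and Boumal, Criscitiello and Rebjock (2026) study the global structure forced by a Polyak–Łojasiewicz inequality. Passing homology classes between two extremal submanifolds is an idea from the theory of isoparametric hypersurfaces and double mapping cylinders (Münzner, 1981; Grove and Halperin, 1987). Our use of it parallels the facts that the loop space of a simply connected sphere has homology in arbitrarily high degrees (Serre, 1951), and that these degrees grow linearly with the length of the loops (Gromov, 1978). Those facts do not apply directly, because the simplex is contractible and $q$ need not lift smoothly to the sphere. Our network discretizes the parallel transport map, a Riemannian submersion from a Hilbert space onto a compact group (Terng and Thorbergsson, 1995). Finite products of group elements are used for a related purpose by Lebedeva, Petrunin and Zolotov (2019).

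**Some basic notation.** Let $[d]=\{1,\dots,d\}$, and let $\Delta\subset\mathbb R^d$ be the closed probability simplex. We write $B_R$ for the open ball of radius $R$ about the origin of $\mathbb R^k$, with $B_\infty=\mathbb R^k$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The Jacobian of $q$ is $J_q$, and $s^{\odot2}$ is the element-wise square of $s$. In continuous time we set the learning rate to one, since rescaling $u$ absorbs it.

## 2 Continuous-time EG and Its Reparameterizations

The continuous EG update is

$$
\dot w=-\Sigma(w)\nabla L(w),\qquad \Sigma(w):=\operatorname{diag}(w)-ww^\top .
$$

A *reparameterization* is a $C^1$ map $q:B_R\to\Delta$ that takes at least one value with all coordinates positive. This excludes maps into a proper face. For $0\le\varepsilon<1$, we call $q$ *$\varepsilon$-accurate* if

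$$
(1-\varepsilon)\,\Sigma(q(u))\preceq J_q(u)J_q(u)^\top\preceq(1+\varepsilon)\,\Sigma(q(u))\qquad\text{for all }u\in B_R. \tag{2}
$$

The open problem is stated for the reduced link $(\ln(w_i/w_d))_{i<d}$, whose inverse Jacobian is $\Sigma(w)$ without its last row and column. Both $\Sigma$ and $J_qJ_q^\top$ have zero row sums. Hence (1) for this link is exactly (2) with $\varepsilon=0$.

Our main lower bound needs much less than (2). For a nonempty proper subset $S\subset[d]$, consider the linear loss $L_S(w)=\sum_{i\in S}w_i$. Under EG its value $x$ obeys $\dot x=-x(1-x)$, so the total loss of EG is

$$
\int_0^\infty x(t)\,dt=\ln\frac1{1-x(0)} .
$$

Put $g_S=L_S\circ q$. For $\kappa>0$, we call a $C^2$ reparameterization *$\kappa$-competitive* if, for each such $S$, every solution $u:[0,T]\to B_R$ of $\dot u=-\nabla g_S(u)$ satisfies

$$
\int_0^T g_S(u(t))\,dt\le\kappa\ln\frac1{1-g_S(u(0))}. \tag{3}
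$$

Nothing is required of a trajectory after it leaves the ball.

**Proposition 1.** *A $C^2$ reparameterization with $J_qJ_q^\top\succeq\Sigma(q)/\kappa$ on $B_R$ is $\kappa$-competitive.*

*Proof.* Applying the inequality to the indicator vector of $S$ gives $|\nabla g_S|^2\ge g_S(1-g_S)/\kappa$. If $g_S(u(0))=1$, there is nothing to prove. Otherwise,

$$
\frac{d}{dt}\ln\frac1{1-g_S}=-\frac{|\nabla g_S|^2}{1-g_S}\le-\frac{g_S}{\kappa},
$$

and integration gives (3). ∎

**Example 1 (Two weights).** For $d=2$, the map $q(u)=\frac12(1+\sin u,\,1-\sin u)$ of Amid and Warmuth is $0$-accurate on all of $\mathbb R$. It is therefore $1$-competitive with $k=1$ and $R=\infty$.

**Example 2 (Normalized squares).** The map $q(u)=u^{\odot2}/|u|^2$, a case of the escort transform of Mei et al. (2020), satisfies

$$
J_qJ_q^\top=\frac4{|u|^2}\,\Sigma(q).
$$

GD conserves $|u|$, so it reproduces EG from the sphere $|u|=2$. However, $q$ is singular at the origin and slow far from it. On an open ball of radius $R$ whose boundary passes through the origin, we have $|u|<2R$. After a translation, this gives an $R^2$-competitive reparameterization on $B_R$ with $k=d$.

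## 3 Lower Bound

The main result says that the drawbacks in Example 2 cannot be removed by any fixed number of additional parameters.

**Theorem 1.** *Let $d\ge3$. If there is a $\kappa$-competitive reparameterization on $B_R\subseteq\mathbb R^k$, then*

$$
k\ \ge\ (d-2)\,\frac{R-30\sqrt\kappa}{20\sqrt\kappa}.
$$

*In particular, there is none on all of $\mathbb R^k$, for any finite $k$ and $\kappa$.*

The losses $w_1$ and $1-w_1$ drive GD back and forth between the preimage of a vertex and the preimage of the opposite facet. We transport a nontrivial cycle along these flows. Each round trip moves it by $O(\sqrt\kappa)$ and raises its dimension by at least $d-2$. The dimension cannot exceed $k$.

It suffices to treat finite $R$, by restriction to large balls. Fix a $\kappa$-competitive $q$, and put

$$
\lambda=10\sqrt\kappa,\qquad Z_S=\{u\in B_R:g_S(u)=0\}.
$$

Since $g_{S^c}=1-g_S$, the set where $g_S=1$ is $Z_{S^c}$.

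### 3.1 Trajectories and Minimizers

**Lemma 1.** *Every GD trajectory of $g_S$ in $B_R$ has length less than $\lambda$. If it starts at a value $\gamma\le1/2$, its length is at most $5\sqrt{\kappa\gamma}$. The function $g_S$ has no critical value in $(0,1)$. Consequently, a trajectory starting in $B_{R-\lambda}\setminus Z_{S^c}$ exists for all time and converges to a point of $Z_S$.*

*Proof.* Write $g=g_S$. Points with $g\in\{0,1\}$ are extrema, so trajectories from them are constant. A constant trajectory with $0<g<1$ would violate (3) for large $T$.

The value of $g$ is monotone along a trajectory. Consider a piece of duration $T$ on which $g\in[a,b]\subset(0,1)$. Applying (3) from the start of this piece gives $aT\le\kappa\ln\frac1{1-b}$. Also $\int|\nabla g|^2dt\le b-a$. By Cauchy–Schwarz, the piece has length at most

$$
\sqrt{\kappa\,\frac{b-a}{a}\,\ln\frac1{1-b}}\,. \tag{4}
$$

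For $a=b/2$ and $b\le1/2$, this is at most $\sqrt{2\kappa b}$. Summing over $b=2^{-j}\gamma$, $j\ge0$, gives at most $5\sqrt{\kappa\gamma}$.

For $a=1-2^{-j}$ and $b=1-2^{-j-1}$ with $j\ge1$, the bound (4) is at most

$$
\sqrt{\kappa\,(j+1)2^{-j}\ln2}\le\sqrt{\kappa\ln2}\;(3/4)^{(j-1)/2}.
$$

These terms sum to less than $6.3\sqrt\kappa$. The total length is thus less than $(6.3+5/\sqrt2)\sqrt\kappa<\lambda$.

A trajectory from $B_{R-\lambda}\setminus Z_{S^c}$ therefore stays in a compact subset of $B_R$, exists for all time, and converges. Its limit is a critical point with $g<1$, so it lies in $Z_S$. ∎

The next lemma uses the implication from quadratic growth to a manifold of minimizers (Rebjock and Boumal, 2024). We include a proof.

**Lemma 2.** *Each $Z_S$ is a $C^1$ submanifold, closed in $B_R$. Its components may have different dimensions, but each has codimension at least one.*

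*Proof.* Write $g=g_S$ and fix $z\in Z_S$. For $x$ near $z$, the trajectory from $x$ has length at most $5\sqrt{\kappa g(x)}$. It therefore stays near $z$ and converges to $Z_S$. Hence

$$
g(x)\ge\frac{\operatorname{dist}(x,Z_S)^2}{25\kappa}. \tag{5}
$$

Let $H$ be the Hessian of $g$ at $z$, and let $P$ be the orthogonal projection onto its range. By the implicit function theorem, $M=\{x:P\nabla g(x)=0\}$ is a $C^1$ submanifold near $z$. It contains $Z_S$.

Suppose that points $x\in M\setminus Z_S$ approach $z$. For each, let $y$ be a nearest point of $Z_S$ and put $h=x-y$. Both $g$ and $\nabla g$ vanish at $y$, and the Hessian is continuous. Thus

$$
\nabla g(x)=Hh+o(|h|),\qquad g(x)=\tfrac12h^\top Hh+o(|h|^2).
$$

From $P\nabla g(x)=0$ we get $Hh=o(|h|)$. Then $g(x)=o(|h|^2)$, contradicting (5). So $Z_S=M$ near $z$.

A component of codimension zero would be open and closed in $B_R$. This would force $g\equiv0$, whereas $q$ takes a value with all coordinates positive. ∎

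### 3.2 Growing a Cycle

All homology is singular homology with coefficients in $\mathbb Z/2$. We use two standard facts (Hirsch, 1976, Chapter 4; Dold, 1972, Section VIII.11). Let $Y$ be a $C^1$ submanifold that is closed in an open set $U\subseteq\mathbb R^k$. First, $Y$ has an open neighborhood in $U$ that strongly deformation retracts onto $Y$. Second, there is a Thom isomorphism

$$
H_j(U,U\setminus Y)\cong\bigoplus_{C}H_{j-\operatorname{codim}C}(C), \tag{6}
$$

where $C$ ranges over the components of $Y$. It commutes with inclusions of open subsets of $U$.

**Lemma 3.** *Let $0<r\le R-\lambda$, and let $K\subset B_r\setminus Z_{S^c}$ be compact. Within $B_{r+\lambda}\setminus Z_{S^c}$, the inclusion of $K$ is homotopic to a map into $Z_S$. The homotopy fixes $K\cap Z_S$.*

*Proof.* Choose an open neighborhood $U$ of $Z_S\cap B_{r+\lambda}$ in $B_{r+\lambda}\setminus Z_{S^c}$ that strongly deformation retracts onto it. Let $\Phi_t$ be the GD flow of $g_S$. By Lemma 1, the trajectories from $K$ stay in one compact ball $D\subset B_{r+\lambda}$. They avoid $Z_{S^c}$, because $g_S$ does not increase.

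On the compact set $D\setminus U$, the function $g_S$ is bounded away from zero. The functions $g_S\circ\Phi_t$ decrease to zero pointwise on $K$, and hence uniformly by Dini's theorem. So $\Phi_T(K)\subset U$ for some $T$. Follow the flow until time $T$, and then retract. ∎

Let $V=Z_{\{2,\dots,d\}}$ be the preimage of the first vertex of $\Delta$.

**Lemma 4.** *Every component of $V$ that meets $B_{R-2\lambda}$ has codimension at least $d-1$.*

*Proof.* Fix $z\in V\cap B_{R-2\lambda}$, and let $C_j$ be the component of $Z_{\{2,\dots,j\}}$ through $z$. Then $C_2\supseteq\dots\supseteq C_d$, and $C_2$ has positive codimension. It suffices to show that the dimension drops at each step.

Suppose that $\dim C_{j+1}=\dim C_j$. Then $C_{j+1}$ is open and closed in $C_j$, so the two are equal. In particular, $q_{j+1}=0$ on $C_j$.

Put $S=\{2,\dots,j\}$. By Lemma 2, there are points $z'$ arbitrarily close to $z$ with $q_{j+1}(z')>0$. Choose one such that the segment from $z$ to $z'$ lies in $B_{R-2\lambda}\setminus Z_{S^c}$. From $z'$, run GD on $1-q_{j+1}=g_{[d]\setminus\{j+1\}}$. By Lemma 1, it converges within $B_{R-\lambda}$ to a point $y$ with $q_{j+1}(y)=1$. Along the way $q_{j+1}>0$, and hence $g_S<1$.

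We have joined $z$ to $y$ by a path in $B_{R-\lambda}\setminus Z_{S^c}$, and both endpoints lie in $Z_S$. Lemma 3 deforms this path into $Z_S$ without moving its endpoints. Thus $y\in C_j$, which contradicts $q_{j+1}(y)=1$. ∎

**Lemma 5.** *Let $0<r\le R-\lambda$, and let $C$ be a component of $Z_{S^c}$ of codimension $c$. Suppose that a cycle in $C\cap B_r$ represents a nonzero class in $H_i(C)$. Then, for some component $C'$ of $Z_S$, a cycle in $C'\cap B_{r+\lambda}$ represents a nonzero class in $H_{i+c-1}(C')$.*

*Proof.* Put $Y=Z_{S^c}$, and consider the maps

$$
H_i(C)\longrightarrow H_{i+c}(B_R,B_R\setminus Y)\xrightarrow{\ \partial\ }H_{i+c-1}(B_R\setminus Y).
$$

The first is injective by (6). The second is injective because $i+c\ge1$ and the ball is contractible. Geometrically, their composition replaces each point of the cycle by a small normal sphere.

Both maps commute with the inclusion $B_r\subset B_R$. We therefore obtain an $(i+c-1)$-cycle in $B_r\setminus Y$ that is not a boundary in $B_R\setminus Y$. By Lemma 3, applied to its support, it is homologous in $B_R\setminus Y$ to a cycle in $Z_S\cap B_{r+\lambda}$.

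The new cycle is not a boundary in $Z_S$, since $Z_S\subset B_R\setminus Y$. So its part in at least one component of $Z_S$ is not a boundary there. ∎

*Proof of Theorem 1.* We may assume $R>3\lambda$. Let $t\ge0$ be the largest integer with $(2t+3)\lambda<R$, and put $\delta=R-(2t+3)\lambda$.

By Lemma 2, some point of $B_\delta$ has $q_1>0$. GD on $1-q_1$ takes it to a point of $V\cap B_{\delta+\lambda}$. This point is a nonzero class in $H_0$ of its component.

Apply Lemma 5 a total of $2t$ times, alternately from $V$ to $Z_{\{1\}}$ and back. After $j\le2t$ steps, the cycle lies in

$$
B_{\delta+(j+1)\lambda}\subseteq B_{R-2\lambda}.
$$

By Lemma 4, each step out of $V$ raises the degree by at least $d-2$. By Lemma 2, the steps back do not lower it. We end with a component of $V$ that has nonzero homology in some degree at least $t(d-2)$. By Lemma 4, its dimension is at most $k-(d-1)$.

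A manifold has no homology above its dimension, so $k\ge(t+1)(d-2)+1$. The maximality of $t$ gives $t+1\ge(R-3\lambda)/(2\lambda)$, which proves the theorem. ∎

### 3.3 Regret of the Discretized Updates

For loss vectors $\ell_t\in[0,1]^d$ and a comparator $w^*\in\Delta$, discrete EG with learning rate $\eta$ satisfies

$$
\sum_{t=1}^T\ell_t^\top(w_t-w^*)\le\kappa\,\frac{\mathrm{KL}(w^*\|w_1)}{\eta}+c\,\eta T \tag{7}
$$

with $\kappa=1$ and $c=1/8$, from every start. Amid and Warmuth propose matching such bounds as the test of a discretized reparameterization.

**Corollary 1.** *Let $d\ge3$, and let $q:\mathbb R^k\to\Delta$ be a $C^2$ reparameterization. Consider the update*

$$
u_{t+1}=u_t-\eta J_q(u_t)^\top\ell_t,\qquad w_t=q(u_t).
$$

*For every $\kappa>0$ there is a nonempty open set of starts $u_1$ from which no constant $c$ makes (7) hold for all sufficiently small $\eta$, all $T$, all losses and all comparators.*

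*Proof.* Otherwise (7) holds on a dense set of starts, with $c$ depending on the start. Fix $S$ and one such start with $g_S(u_1)<1$. Let every $\ell_t$ be the indicator vector of $S$, and let $w^*$ be $w_1$ conditioned on $S^c$. Then (7) reads

$$
\eta\sum_{t=1}^Tg_S(u_t)\le\kappa\ln\frac1{1-g_S(u_1)}+c\,\eta^2T.
$$

Let $\eta\to0$ with $\eta T$ fixed. Since $\nabla g_S$ is locally Lipschitz, the iterates converge to the continuous trajectory on any compact interval where it exists. This gives (3) for a dense set of starts. Continuous dependence on the start extends (3) to all starts, contradicting Theorem 1. ∎

In particular, for every $\kappa$ the bound fails with positive probability under Gaussian initialization.

## 4 Reparameterization by Rotations

We now match Theorem 1. The network rotates a fixed unit vector $m$ times and squares the result. A general rotation has $d(d-1)/2$ parameters, but $O(d)$ suitable generators per layer are enough.

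**Lemma 6.** *Let $d\ge3$, $0<\varepsilon<1$ and $n=\min\{d(d-1)/2,\lceil2400\,d/\varepsilon^2\rceil\}$. There are skew-symmetric $d\times d$ matrices $E_1,\dots,E_n$ such that the bilinear map $y(v,s)=(v^\top E_as)_{a=1}^n$ satisfies*

$$
1-\varepsilon/2\le|y(v,s)|^2\le1+\varepsilon/2
$$

*for every orthonormal pair $v,s\in\mathbb R^d$.*

This is a restricted isometry property for matrices of rank two. The proof is in Appendix A.

Write $u=(u_1,\dots,u_m)$ with $u_j\in\mathbb R^n$. Let $s_0=(1,\dots,1)^\top/\sqrt d$, and define

$$
X_j=\frac1{2\sqrt m}\sum_{a=1}^n(u_j)_aE_a,\qquad s(u)=e^{X_m}\cdots e^{X_1}s_0,\qquad q(u)=s(u)^{\odot2}. \tag{8}
$$

**Theorem 2.** *The map (8) is a real analytic reparameterization with $k=mn$ parameters. It is $\varepsilon$-accurate on the ball of radius $m\sqrt\varepsilon$.*

*Proof.* Each $e^{X_j}$ is orthogonal, so $q$ maps into $\Delta$. It is analytic, and $q(0)$ is the uniform weight vector.

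Put $\theta=\varepsilon/2$. Bilinearity and $y(s,s)=0$ give $|y(a,b)|\le\sqrt{1+\theta}\,|a||b|$ for all vectors $a,b$. It follows that

$$
\|X_j\|\le\frac{\sqrt{1+\theta}\,|u_j|}{2\sqrt m}.
$$

Fix $u$ and a unit vector $v\perp s(u)$. For $0\le\sigma\le1$, define the forward and backward signals in layer $j$ by

$$
s_j(\sigma)=e^{\sigma X_j}e^{X_{j-1}}\cdots e^{X_1}s_0,\qquad
v_j(\sigma)=e^{-(1-\sigma)X_j}e^{-X_{j+1}}\cdots e^{-X_m}v.
$$

They are the images of $s(u)$ and $v$ under the same rotation, so they are orthonormal. Put $y_j(\sigma)=y(v_j(\sigma),s_j(\sigma))$. The derivative of the matrix exponential at $X$ in direction $E$ is $\int_0^1e^{(1-\sigma)X}Ee^{\sigma X}d\sigma$. Hence

$$
4\,|J_s(u)^\top v|^2=\frac1m\sum_{j=1}^m\Big|\int_0^1y_j(\sigma)\,d\sigma\Big|^2. \tag{9}
$$

Each squared norm on the right is at most $1+\theta$.

For the lower bound, note that $s_j'=X_js_j$ and $v_j'=X_jv_j$. Thus $|y_j'|\le2\sqrt{1+\theta}\,\|X_j\|\le(1+\theta)|u_j|/\sqrt m$, and

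$$
\begin{aligned}
\Big|\int_0^1y_j\,d\sigma\Big|^2
&=\int_0^1|y_j|^2\,d\sigma-\frac12\int_0^1\!\!\int_0^1|y_j(\sigma)-y_j(\sigma')|^2\,d\sigma\,d\sigma'\\
&\ge1-\theta-\frac{(1+\theta)^2|u_j|^2}{12m}.
\end{aligned}
$$

If $|u|\le m\sqrt\varepsilon$, then (9) is at least $1-\theta-(1+\theta)^2\varepsilon/12\ge1-\varepsilon$. Since also $J_s^\top s=0$, we have

$$
(1-\varepsilon)(I-ss^\top)\preceq4J_sJ_s^\top\preceq(1+\varepsilon)(I-ss^\top).
$$

Multiply on both sides by $\operatorname{diag}(s)$. As $J_q=2\operatorname{diag}(s)J_s$ and $\operatorname{diag}(s)(I-ss^\top)\operatorname{diag}(s)=\Sigma(q)$, this gives (2). ∎

Together with Proposition 1 and Theorem 1, this shows that for fixed $\varepsilon$ and large $R$, an $\varepsilon$-accurate $C^2$ reparameterization on $B_R$ takes $\Theta(dR)$ parameters. For competitiveness, the two bounds match up to absolute constants.

**Corollary 2.** *Let $k\ge d\ge3$ and $0<R<\infty$. Let $\kappa^*$ be the infimum of the $\kappa$ for which a $\kappa$-competitive reparameterization on $B_R\subset\mathbb R^k$ exists. Then, for an absolute constant $C$,*

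$$
\Big(\frac{dR}{90\,k}\Big)^2\le\kappa^*\le\Big(\frac{C\,dR}{k}\Big)^2 .
$$

*Proof.* Theorem 1 gives $R/\sqrt\kappa\le30+20k/(d-2)\le90k/d$, which is the lower bound.

For the upper bound, take $\varepsilon=1/2$ in Lemma 6, so that $n\le9600\,d$. Surplus parameters can be left unused. If $k<n$, Example 2 gives $\kappa^*\le R^2\le(nR/k)^2$.

If $k\ge n$, take $m=\lfloor k/n\rfloor\ge k/(2n)$ in (8), and put $\tilde q(u)=q\big(mu/(\sqrt2R)\big)$. By Theorem 2,

$$
J_{\tilde q}J_{\tilde q}^\top\succeq\frac{m^2}{4R^2}\,\Sigma(\tilde q)\qquad\text{on }B_R.
$$

Proposition 1 now gives $\kappa^*\le(2R/m)^2\le(4nR/k)^2$. ∎

Thus normalized squares are optimal, up to a constant, among maps with $O(d)$ parameters. Overparameterizing by a factor $k/d$ improves on them by a factor of order $(k/d)^2$, and by no more.

## 5 Exact Reparameterization

Theorem 1 leaves room for an exact solution on a small ball. The next theorem excludes this, using only one derivative.

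**Theorem 3.** *Let $d\ge3$ and $R>0$, and let $w_0\in\Delta$ have positive coordinates. There is $\varepsilon_0=\varepsilon_0(d,R,w_0)>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every $\varepsilon$-accurate reparameterization on $B_R\subseteq\mathbb R^k$ with $q(0)=w_0$ has*

$$
k\ge(d-2)\Big\lfloor\frac{\ln(1/\varepsilon)}{50\ln\ln(1/\varepsilon)}\Big\rfloor .
$$

*In particular, there is no $0$-accurate reparameterization for any finite $k$ and any $R>0$.*

*Proof.* We construct two families of vectors in $\mathbb R^k$ whose inner products approximate the kernel $\operatorname{sinc}(t-t')$, where $\operatorname{sinc}t=(\sin t)/t$. This kernel has infinite rank. Assume $\varepsilon\le1/2$ and put $\delta=\varepsilon^{1/4}$. Constants in $O(\cdot)$ may depend on $d$, $R$ and $w_0$, but not on $k$, $q$ or $\varepsilon$.

*Step 1: Great circles lift to almost straight lines.* Let $\varphi(x)=\sqrt{q(2x)}$ element-wise. This is a map into the unit sphere. Wherever its coordinates are positive, (2) becomes

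$$
(1-\varepsilon)(I-\varphi\varphi^\top)\preceq J_\varphi J_\varphi^\top\preceq(1+\varepsilon)(I-\varphi\varphi^\top).
$$

Fix $\rho>0$ with $20\rho<\min\{R,\min_i\sqrt{w_{0,i}}\}$. Since $\|J_\varphi\|\le2$, all coordinates of $\varphi$ stay positive on $B_{10\rho}$. Every point used below lies in this ball. There $\varphi$ is $(1+\varepsilon)$-Lipschitz for the spherical distance, which we denote by $\operatorname{dist}$.

A unit-speed great circle through $\varphi(x_0)$ is an integral curve of a rotation vector field $W$. By Peano's theorem, the equation $\dot x=J_\varphi(x)^+W(\varphi(x))$ has a solution through $x_0$, where $^+$ denotes the pseudoinverse. Its image under $\varphi$ is that great circle, and its speed is at most $(1-\varepsilon)^{-1/2}\le1+\varepsilon$. We call this solution a *lift*.

For $|\sigma|,|\sigma'|\le2\rho$, the speed bound and the Lipschitz bound give $|x(\sigma)-x(\sigma')|=(1+O(\varepsilon))|\sigma-\sigma'|$. By polarization, $(x(\sigma)-x_0)^\top(x(\sigma')-x_0)=\sigma\sigma'+O(\varepsilon)$. Let $e$ be the unit vector along $x(\rho)-x_0$. Expanding $|x(\sigma)-x_0-\sigma e|^2$ yields

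$$
x(\sigma)=x_0+\sigma e+O(\delta^2). \tag{10}
$$

We call $e$ the *direction* of the lift.

Now fix a unit-speed great circle $\gamma$ with $\gamma(0)=\varphi(0)$, and a lift $x(\cdot)$ through $0$, with direction $e$. Let $b_1,\dots,b_{d-2}$ be an orthonormal basis of the orthogonal complement of the plane of $\gamma$.

*Step 2: Linearizing $\varphi$ across the circle.* Fix $t\in[0,\rho]$ and an index $a$. Lift the circle $\sigma\mapsto\cos\sigma\,\gamma(t)+\sin\sigma\,b_a$ through $x(t)$, and let $\xi_a(t)$ be the direction of this lift. We claim that

$$
b_a^\top\varphi(x(t)+v)=\xi_a(t)^\top v+O(|v|^2+\delta^2)\qquad\text{for }|v|\le\rho/2. \tag{11}
$$

Let $p_\pm$ be the points of this circle at $\sigma=\pm\rho$, and put $s=\varphi(x(t)+v)$. Taylor expansion of the distance at $\gamma(t)$ gives

$$
\operatorname{dist}(s,p_\pm)=\rho\mp b_a^\top s+O(|v|^2).
$$

The Lipschitz bound and (10) give

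$$
\operatorname{dist}(s,p_\pm)\le|v\mp\rho\,\xi_a(t)|+O(\delta^2)=\rho\mp\xi_a(t)^\top v+O(|v|^2+\delta^2).
$$

The two choices of sign together prove (11).

*Step 3: Tilting the circle.* Lift through $x(t)$ the circle

$$
\tilde\gamma(\sigma)=\cos\sigma\,\gamma(t)+\sin\sigma\,\big(\cos\delta\,\gamma'(t)+\sin\delta\,b_a\big).
$$

Call the lift $\tilde x$ and its direction $\tilde e$. The inner product of $\gamma(t-\rho)$ and $\tilde\gamma(\rho)$ is $\cos2\rho+O(\delta^2)$, so their distance is $2\rho+O(\delta^2)$. By (10), their lifts are at distance $\rho|e+\tilde e|+O(\delta^2)$. The Lipschitz bound therefore gives $|e+\tilde e|\ge2-O(\delta^2)$. By the parallelogram law, $|\tilde e-e|=O(\delta)$.

Put $\zeta_a(t)=(\tilde e-e)/\delta$, a vector of norm $O(1)$. For $t'\in[0,\rho]$ and $\sigma=t'-t$, equation (10) gives

$$
\tilde x(\sigma)=x(t')+\sigma\delta\,\zeta_a(t)+O(\delta^2).
$$

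Apply (11) at $t'$, with any index $a'$, and use $\varphi(\tilde x(\sigma))=\tilde\gamma(\sigma)$. For small $\varepsilon$ we obtain

$$
\sin\sigma\,\sin\delta\;b_{a'}^\top b_a=\sigma\delta\;\xi_{a'}(t')^\top\zeta_a(t)+O(\delta^2). \tag{12}
$$

*Step 4: Rank.* Put

$$
N=\Big\lfloor\frac{\ln(1/\varepsilon)}{50\ln\ln(1/\varepsilon)}\Big\rfloor,\qquad h=\frac{\rho}{2N}.
$$

For $i,j\in[N]$, take $t=ih$ and $t'=jh+\sqrt\delta$. For small $\varepsilon$ we have $\sqrt\delta\le h/2$, and so $|\sigma|\ge\sqrt\delta$. Dividing (12) by $\sigma\delta$ gives

$$
\xi_{a'}(jh+\sqrt\delta)^\top\zeta_a(ih)=\operatorname{sinc}((i-j)h)\;b_{a'}^\top b_a+O(\varepsilon^{1/8}).
$$

The left sides form a square matrix of order $(d-2)N$ and rank at most $k$. It is within $O(N\varepsilon^{1/8})$, in operator norm, of $K\otimes I_{d-2}$, where $K_{ij}=\operatorname{sinc}((i-j)h)$.

By Lemma 7 in Appendix B, for small $\varepsilon$ the least eigenvalue of $K$ is at least

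$$
\Big(\frac{\rho}{4N^2}\Big)^{2N}\ge N^{-5N}\ge\varepsilon^{1/10}.
$$

Since $N\varepsilon^{1/8}=o(\varepsilon^{1/10})$, the matrix of inner products is nonsingular. Hence $k\ge(d-2)N$.

Finally, suppose that $q$ is $0$-accurate. Restrict it to a ball whose center is mapped to a positive weight vector. It is $\varepsilon$-accurate there for every $\varepsilon>0$, so $k$ cannot be finite. ∎

**Open problem.** For fixed $d$ and $R$, Theorems 2 and 3 place the number of parameters needed for accuracy $\varepsilon$ between $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ and $O(1/\sqrt\varepsilon)$. We do not know the correct order.

## 6 Conclusion and Future Work

The sine reparameterization of EG has no analogue on three or more weights. An exact one does not exist even locally, and a $C^2$ map within a constant factor of EG does not exist globally. On a ball of radius $R$, the best factor achievable with $k\ge d$ parameters is $\Theta((dR/k)^2)$. Some questions remain.

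- The network (8) matches the EG preconditioner at each instant and is competitive on constant $0/1$ losses. We do not claim a regret bound for it against changing losses, where small errors may accumulate. Such a bound might require more than $\Theta(dR)$ parameters.
- Theorem 1 uses two continuous derivatives in Lemma 2. For $C^1$ maps, we prove only Theorem 3.
- Corollary 1 gives an open set of bad starts but no estimate of its probability. An estimate under Gaussian initialization would show how often the obstruction is met in training.

## Broader Impact

This work is mathematical and has no direct societal application. It may inform the choice between adding parameters and enforcing a normalization constraint when training weights on a simplex.

## Appendix A: Generators for the Rotation Layers

We use the usual net argument for restricted isometries (see Candès and Plan, 2011).

*Proof of Lemma 6.* If $n=d(d-1)/2$, take the matrices $e_ie_j^\top-e_je_i^\top$ for $i<j$, where the $e_i$ are the standard basis vectors. Lagrange's identity gives $|y(v,s)|^2=|v|^2|s|^2-(v^\top s)^2$, which equals one on orthonormal pairs.

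Otherwise, let the entries of the $E_a$ above the diagonal be independent $N(0,1/n)$ variables. Put

$$
Q(v,s)=|y(v,s)|^2-|v|^2|s|^2+(v^\top s)^2 .
$$

For fixed unit vectors $v,s$, the variable $|y(v,s)|^2$ has the distribution of $(1-(v^\top s)^2)\chi_n^2/n$. The standard bound $\Pr(|\chi_n^2/n-1|>\tau)\le2e^{-n\tau^2/8}$, valid for $0<\tau<1$, gives

$$
\Pr\big(|Q(v,s)|>\varepsilon/8\big)\le2e^{-n\varepsilon^2/512}.
$$

Take a $1/4$-net of the unit sphere with at most $9^d$ points. For $d\ge3$ we have $2\cdot81^d\,e^{-2400d/512}<1$. So some choice of the matrices has $|Q|\le\varepsilon/8$ on all pairs from the net.

The maximum absolute value of a quadratic form on the sphere is at most twice its maximum absolute value on a $1/4$-net. The function $Q$ is a quadratic form in each argument. Applying this fact twice gives $|Q|\le\varepsilon/2$ on all pairs of unit vectors. ∎

## Appendix B: The Sinc Matrix

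The spectrum of this matrix was studied by Slepian (1978). A crude bound is enough here.

**Lemma 7.** *For $0<h\le1$, the $N\times N$ matrix $K_{ij}=\operatorname{sinc}((i-j)h)$ has least eigenvalue at least $(h/(2N))^{2N}$.*

*Proof.* For $c\in\mathbb R^N$, put $p(z)=\sum_jc_jz^{j-1}$. Then

$$
c^\top Kc=\frac1{2h}\int_{-h}^h|p(e^{\mathrm i\theta})|^2\,d\theta .
$$

By averaging, there is $\theta_0\in[-h,-h+2h/N]$ such that the nodes $z_l=e^{\mathrm i(\theta_0+2hl/N)}$, $0\le l<N$, satisfy $\sum_l|p(z_l)|^2\le N\,c^\top Kc$.

The nodes are at least $h/N$ apart. So the coefficient vector of each Lagrange basis polynomial has $\ell_1$-norm at most $(2N/h)^{N-1}$. Interpolating $p$ at the nodes and applying Cauchy–Schwarz gives

$$
|c|\le(2N/h)^{N-1}\sum_l|p(z_l)|\le(2N/h)^{N-1}N\sqrt{c^\top Kc}\le(2N/h)^N\sqrt{c^\top Kc}.
$$

Squaring proves the lemma. ∎
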